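\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\td}{\mathrm d}
\newcommand{\ps}{{p^\star}}
\newcommand{\toP}{\xrightarrow{\,\P\,}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{On exact stability tests for stochastic cascades\\ with a linearly stable driven system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a cascade of two stochastic differential equations is asymptotically stable in probability. The driven system is assumed to have an almost surely exponentially stable linearization with finite stability index $\ps$. The driving system, with state $z$, is asymptotically stable in probability and is deterministic or has independent noise. We prove that the cascade is asymptotically stable in probability for every coupling if and only if $\int_0^\infty\psi(|z_t|)\td t$ tends to zero in probability with $z_0$. Here $\psi(r)$ is the probability that the linearization ever amplifies by $1/r$. The noise may be arbitrarily degenerate. A second exact test treats one given coupling. It requires Lipschitz derivatives, an irreducible linearization with Hurwitz drift, and a corresponding integrability condition on some power of $|z|$. Both tests become global for a globally stable driver under stochastic input-to-state stability. Finally, we show that with shared noise any integrability exponent below $\ps$ suffices, whereas $\ps$ itself need not.
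\end{abstract}

\section{Introduction}
A cascade is an interconnection in which one system, the driver, acts on another without being affected in return. For ordinary differential equations, a cascade of asymptotically stable systems is asymptotically stable, however slowly the driver converges \cite{vid}. The conclusion is global for globally stable subsystems if solutions are bounded \cite{sontag,seibert}, for instance under input-to-state stability (ISS) of the driven system. The rate of the driver matters only for establishing boundedness, as in \cite{arcak}.

The goal of this paper is to find what replaces this principle for stochastic differential equations (SDEs). Moldenhauer et al.\ \cite{mold} recently extended several robustness tools to SDEs. They point out that the cascade argument does not extend, even under stochastic ISS, and refer to a discrete-time counterexample in \cite[Proposition 6]{teel}. Sufficient conditions for stochastic interconnections are available, see, e.g., \cite{liu,flor}, but we know of no cascade criterion that is also necessary. The failure occurs in very simple systems. We will show that, for an integer $\ell\geq1$,
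\begin{equation}\label{eq:intro}
\td x=(-x+z)\td t+\sigma x\,\td w,\qquad \dot z=-z^{2\ell+1}
\end{equation}
is globally asymptotically stable in probability if and only if $\sigma^2<2/(2\ell-1)$. Both subsystems have this property for every $\sigma$. The mechanism is that multiplicative noise carries a state of size $r$ to size one with a small probability $\psi(r)$, and the driver keeps supplying new states of size $|z_t|$.

In this paper, we show that this mechanism gives the exact answer in any dimension. We assume that the driven system has an almost surely exponentially stable linearization, that some moment of this linearization is unstable, and that the driver is independent of the noise in the driven system. Theorem~\ref{thm:all} states that integrability of $\psi(|z_t|)$, in the sense of \eqref{eq:test} below, is necessary and sufficient for stability under all couplings. It needs no ellipticity, hypoellipticity or irreducibility. Theorem~\ref{thm:given} decides stability of one given cascade under the further conditions listed in the abstract. In the generic critical case of a cubic scalar driver, it shows that stability in probability of the cascade is equivalent to \emph{mean-square} stability of the linearized driven system.

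The closest earlier result that we know is \cite{berk}. There, for scalar difference equations with a random multiplier, almost sure convergence is tied to summability of a power of the forcing, and sharpness is discussed through cases of divergence. Exact conditions for scalar equations with fading additive noise, but no multiplicative noise, are given in \cite{chan,appleby}. The exponent $\ps$ is the tail index of Kesten and Goldie \cite{kesten,goldie} for stationary forcing. For unforced SDEs with nondegenerate linearization it governs escape probabilities \cite{bax,arnold}, and logarithmic corrections are known for triangular recursions \cite{damek}. From \cite{bax} we borrow the idea of correcting a critical function by functions of neighboring degrees. The eigenfunctions used there need not be available in our setting, and we replace them by a truncated Green function and an indefinite homogeneous function.

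Section~\ref{s:prelim} collects definitions and Section~\ref{s:problem} states the problem. The main results are in Section~\ref{s:main} and are made global in Section~\ref{s:global}. Section~\ref{s:app} treats the critical case and examples, Section~\ref{s:proofs} contains most of the proofs, and Section~\ref{s:concl} concludes.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors and $y^+=\max\{y,0\}$. The positive constants $c,C$ may change from line to line, and $F\asymp F'$ means $cF\leq F'\leq CF$. For a random variable $Z$ that depends on the initial state $z_0$ of the driver, $Z\toP0$ means that $Z$ tends to zero in probability as $z_0\to0$.

\section{Preliminaries}\label{s:prelim}
\subsection{Stability notions}
The autonomous SDEs below have locally Lipschitz coefficients that vanish at the origin. They therefore have unique strong solutions up to explosion. We use the notions of \cite[Chapter 5]{khas}.

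\begin{defn}
The origin is \emph{stable in probability} if, for each $\varepsilon>0$, $\P[\sup_t|x_t|\geq\varepsilon]\to0$ as $x_0\to0$. It is \emph{asymptotically stable in probability (ASp)} if in addition $\P[x_t\to0]\to1$ as $x_0\to0$. It is \emph{globally} ASp \emph{(GASp)} if it is stable in probability and $\P[x_t\to0]=1$ for all $x_0$.
\end{defn}

\subsection{Linear SDEs}
Let $\Phi_t$ solve
\begin{equation}\label{eq:lin}
\td\Phi=A\Phi\,\td t+\sum_{i=1}^dB_i\Phi\,\td w^i,\qquad\Phi_0=I.
\end{equation}
Since $\E|\Phi_t|^p$ is submultiplicative in $t$, the moment exponent
\[
\Lambda(p):=\lim_{t\to\infty}\tfrac1t\log\E|\Phi_t|^p=\inf_{t>0}\tfrac1t\log\E|\Phi_t|^p,\qquad p\geq0,
\]
exists. It is finite and convex, and $\Lambda(0)=0$. We call \eqref{eq:lin} \emph{almost surely exponentially stable} if $\lim_t\frac1t\log|\Phi_t|<0$ almost surely. In this case $\E\log|\Phi_t|<0$ for some $t$ by the subadditive ergodic theorem, so $\Lambda(p)<0$ for small $p>0$.

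\begin{defn}
The \emph{stability index} and the \emph{escape probability} of an almost surely exponentially stable system \eqref{eq:lin} are
\[
\ps:=\sup\{p>0:\Lambda(p)<0\},\qquad\psi(r):=\P\big[r\sup_{t\geq0}|\Phi_t|\geq1\big].
\]
We call \eqref{eq:lin} \emph{irreducible} if no subspace other than $\{0\}$ and $\R^n$ is invariant under all of $A,B_1,\dots,B_d$.
\end{defn}

If $\ps<\infty$, then $\Lambda$ is negative on $(0,\ps)$, zero at $\ps$ and positive beyond. A finite index is the generic case. Indeed, if some $B_i$ has nonzero trace, then $\det\Phi_t$ is a nondegenerate geometric Brownian motion and $\Lambda$ grows quadratically.

\section{Problem statement}\label{s:problem}
We consider cascades
\begin{subequations}\label{eq:cascade}
\begin{align}
\td x&=f(x,z)\td t+g(x,z)\td w,\label{eq:driven}\\
\td z&=h(z)\td t+\gamma(z)\td v,\label{eq:driver}
\end{align}
\end{subequations}
where $x\in\R^n$, $z\in\R^m$, and $w,v$ are Brownian motions for a common filtration $\mathcal F_t$. Setting $z=0$ gives the \emph{nominal} system
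\begin{equation}\label{eq:nom}
\td x=f_0(x)\td t+g_0(x)\td w.
\end{equation}
A \emph{coupling} is any locally Lipschitz pair $(f,g)$ that reduces to \eqref{eq:nom} at $z=0$. It may involve additional components of $w$, whose coefficients then vanish at $z=0$. The following assumption is in force throughout.

\begin{assm}\label{a:1}
The origin is ASp for \eqref{eq:driver}. For some $\nu\in(0,1]$, the drift $f_0$ and the columns $g_{0,i}$ of $g_0$ satisfy
\[
|f_0(x)-Ax|+\sum_i|g_{0,i}(x)-B_ix|=O(|x|^{1+\nu})\quad\text{as }x\to0,
\]
and \eqref{eq:lin} is almost surely exponentially stable.
\end{assm}

We seek necessary and sufficient conditions for the origin of \eqref{eq:cascade} to be ASp. The driver may converge arbitrarily slowly and need not have a stable linearization.

\section{Stability of stochastic cascades}\label{s:main}
We first consider all couplings at once, then a given coupling, and finally drivers that share noise with the driven system.

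\subsection{Exact test for all couplings}
\begin{assm}\label{a:2}
The index $\ps$ is finite and $v$ is independent of $w$.
\end{assm}
The independence condition covers all deterministic drivers. We now state the main theorem.

\begin{thm}\label{thm:all}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold. Then the following are equivalent.
\begin{enumerate}
\item[(i)] The driver satisfies
\begin{equation}\label{eq:test}
\int_0^\infty\psi(|z_t|)\,\td t\toP0.
\end{equation}
\item[(ii)] The origin of \eqref{eq:cascade} is ASp for every coupling.
\item[(iii)] The origin of \eqref{eq:cascade} is stable in probability for the coupling
$\td x=f_0(x)\td t+g_0(x)\td w+|z|\td\beta$,
where $\beta$ is an $n$-dimensional Brownian motion independent of $(w,v)$.
\end{enumerate}
\end{thm}

The next proposition makes the test explicit.

\begin{prop}\label{p:psi}
If $\ps<\infty$, then $\psi(r)=r^{\ps+o(1)}$ as $r\to0$. If moreover \eqref{eq:lin} is irreducible, then $\psi(r)\asymp r^{\ps}$ on $(0,1]$.
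\end{prop}

For irreducible systems, \eqref{eq:test} is thus the condition $\int_0^\infty|z_t|^{\ps}\td t\toP0$. For reducible systems the index alone does not decide, see Example~\ref{ex:jordan}. Finiteness of $\ps$ cannot be dropped from Theorem~\ref{thm:all}. For the nominal system $\dot x=-x$ we have $\psi(r)=0$ for $r<1$, yet additive noise that fades slowly enough prevents convergence \cite{chan,appleby}.

The main idea of the proof is as follows. At the exponent $\ps$, moments of the linearization do not decay, so there is no dissipation with which to absorb the coupling. We use instead a function $V$ that is comparable to the escape probability in the worst direction. Forcing of size $\zeta$ changes $V$ by at most a constant times $\psi(\zeta)(1+(|x|/\zeta)^s)$ per step, where $s<\ps$. The $s$-th moment does decay, and it compensates this error. Adding the compensator to $V$ gives an upper bound on the probability of escape, and subtracting it gives a matching lower bound.

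\subsection{Exact test for a given coupling}
A particular cascade may be stable although \eqref{eq:test} fails. To decide this we make a further assumption.

\begin{assm}\label{a:3}
The functions $f$ and $g$ have locally Lipschitz derivatives, \eqref{eq:lin} is irreducible, $A$ is Hurwitz, and $\int_0^\infty|z_t|^{\bar p}\td t\toP0$ for some $\bar p\in(0,\infty)$.
\end{assm}

The matrix $A$ is automatically Hurwitz if $\ps>1$, because $e^{At}=\E\Phi_t$. The exponent $\bar p$ may be arbitrarily large. Let $y$ be the noise-free response of the driven system,
\begin{equation}\label{eq:y}
\dot y=f(y,z_t),\qquad y_0=0.
\end{equation}
It exists for all time when $\sup_t|z_t|$ is small, hence with probability tending to one as $z_0\to0$.

\begin{thm}\label{thm:given}
Suppose Assumptions \ref{a:1}--\ref{a:3} hold. Then the origin of \eqref{eq:cascade} is ASp if and only if
\begin{equation}\label{eq:test2}
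\sum_{k=0}^\infty\Big(\int_k^{k+1}|g(y_t,z_t)|^2\td t\Big)^{\ps/2}\toP0.
\end{equation}
If \eqref{eq:test2} fails, then the origin is not stable in probability.
\end{thm}

Hence stability depends only on $\ps$ and on the noise intensity along the noise-free trajectory.

\subsection{Shared noise}
Below the critical exponent, Assumption~\ref{a:2} is not needed. The next result is a routine moment estimate in the spirit of \cite[Theorem 5]{mold}.

\begin{thm}\label{thm:shared}
Suppose Assumption \ref{a:1} holds and $\int_0^\infty|z_t|^p\td t\toP0$ for some $0<p<\ps\leq\infty$. Then the origin of \eqref{eq:cascade} is ASp for every coupling, also if $v$ and $w$ have common components.
\end{thm}

Example~\ref{ex:shared} shows that $p=\ps$ cannot be allowed here, even for irreducible systems.

\section{Global stability and input-to-state stability}\label{s:global}
The local tests become global under a recurrence condition, which plays the role of boundedness in \cite{sontag,seibert}.

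\begin{thm}\label{thm:global}
Suppose the driver is GASp and all solutions of \eqref{eq:nom} converge to zero in probability. Suppose also that all solutions of \eqref{eq:cascade} are complete and satisfy $\liminf_t|x_t|<\infty$ almost surely. Then \eqref{eq:cascade} is GASp if and only if it is ASp.
\end{thm}

\begin{proof}
Let the cascade be ASp and let $Q(x,z)$ be the probability of convergence from $(x,z)$. Then $Q\geq1/2$ on an open ball around the origin. From any $(x,0)$, the solution lies in this ball at some fixed time with probability above $1/2$. By continuous dependence on the initial state, the same is true near $(x,0)$. By compactness, for each $R$ there is thus $\delta>0$ with $Q\geq1/4$ on $\{|x|\leq R,|z|\leq\delta\}$.

Let $T_j$ be the first time after $j$ at which the solution is in this set. On $\{\liminf_t|x_t|<R\}$, almost surely every $T_j$ is finite, and the conditional probability of convergence given $\mathcal F_{T_j}$ is at least $1/4$. By L\'evy's zero-one law, the solution converges almost surely on this event. Now let $R\to\infty$. The converse is immediate.
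\end{proof}

Stochastic ISS of \eqref{eq:driven}, as defined in \cite{liu,mold}, provides for each $\varepsilon>0$ functions $\beta_\varepsilon\in\mathcal{KL}$ and $\chi_\varepsilon\in\mathcal K$ such that
\[
\P\big[|x_t|\leq\beta_\varepsilon(|x_0|,t)+\chi_\varepsilon(\sup|z|)\big]\geq1-\varepsilon
\]
for all $t$, $x_0$ and bounded deterministic inputs $z$. With $z=0$ this gives convergence in probability for \eqref{eq:nom}. Conditioning on an independent GASp driver and using Fatou's lemma gives $\liminf_t|x_t|<\infty$. We obtain the following.

\begin{corollary}
Suppose the driver is GASp, \eqref{eq:driven} is stochastically ISS, and solutions are complete. Under Assumptions \ref{a:1} and \ref{a:2}, condition \eqref{eq:test} implies that \eqref{eq:cascade} is GASp. Under Assumptions \ref{a:1}--\ref{a:3}, the cascade is GASp if and only if \eqref{eq:test2} holds.
\end{corollary}

\section{Application to critical cascades}\label{s:app}
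\subsection{A driver with one zero eigenvalue}
Let $f,g,h$ be $\mathcal C^\infty$, let $A$ be Hurwitz, and consider the scalar driver
\[
\dot z=h(z)=-az^{2\ell+1}+O(z^{2\ell+2}),\qquad a>0,\quad\ell\geq1.
\]
As $A$ is invertible, the equation $\varphi'(z)h(z)=f(\varphi(z),z)$, $\varphi(0)=0$, has a unique formal power series solution. This is the formal center manifold of the drift. Let $\omega\in\{1,2,\dots,\infty\}$ be the order of vanishing of the series $g(\varphi(z),z)$.

\begin{corollary}\label{cor:crit}
In this setting, suppose Assumption \ref{a:1} holds and \eqref{eq:lin} is irreducible. Then the origin of \eqref{eq:cascade} is ASp if and only if
\[
\omega\,\ps>2\ell.
\]
Otherwise it is not stable in probability, and $\P[x_t\to0]=0$ for all $x_0$ and all small $z_0\neq0$.
\end{corollary}

Generically $\ell=\omega=1$. The condition is then $\Lambda(2)<0$, which holds exactly when $A^\top P+PA+\sum_iB_i^\top PB_i<0$ for some $P>0$ \cite[Chapter 6]{khas}.

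\subsection{Examples}
\begin{example}
For \eqref{eq:intro} we have $\Lambda(p)=-p+\sigma^2p(p-1)/2$. If $\sigma\neq0$, then $\ps=1+2/\sigma^2$ and $\omega=1$. Since $\E|x_t|$ is bounded, Theorem~\ref{thm:global} applies, and we obtain the threshold stated in the introduction. For $\sigma=1$ and $\ell=2$, the nominal system is mean-square exponentially stable but the cascade is unstable. If $\sigma x$ is replaced by $\sigma(x-z)$, then $\omega=2\ell+1$ and the cascade is ASp for every $\sigma$.
\end{example}

\begin{example}\label{ex:jordan}
Let $A=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$ and $B_1=\sqrt2I$. Then $\Phi_t=S_t\left[\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right]$ with $S_t=\exp(-2t+\sqrt2w_t)$, and $\ps=2$. Under the measure $\widetilde\P$ with density process $S_t^2$, the process $\log S_t$ is a Brownian motion with drift $2$. If $\tau$ is the first time that $|\Phi_t|=1/r$, then
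\[
\psi(r)=\widetilde\E S_\tau^{-2}\asymp r^2\,\widetilde\E(1+\tau)^2\asymp r^2\log^2(1/r)\quad\text{as }r\to0.
\]
For the last step, $\tau$ is at most the hitting time of $1/r$ by $S$, and $\tau/\log(1/r)\to1/2$ almost surely under $\widetilde\P$.
\end{example}

\begin{example}\label{ex:shared}
Near the origin, consider
\begin{align*}
\td x&=(-x+z_2)\td t+\sqrt2x\,\td w+|z_1|\td\beta_1,\\
\td z_2&=-z_2\td t+\sqrt2z_2\,\td w+|z_1|\td\beta_2,\qquad\dot z_1=-z_1^3\log^3(1/|z_1|).
\end{align*}
The integral
\[
\int_0^\infty z_1^2\log^j(1/|z_1|)\td t=\int_0^{|z_1(0)|}\frac{\td r}{r\log^{3-j}(1/r)}
\]
tends to zero with $z_1(0)$ for $j=0,1$, and is infinite for $j=2$ and $z_1(0)\neq0$. Apply Theorem~\ref{thm:all} twice with driver $z_1$. It shows that the subsystem $z=(z_1,z_2)$ is ASp and, by Example~\ref{ex:jordan}, that the full system is not stable in probability.

On the other hand, It\^o's formula shows that for $0<|z|^2<1/e$ the drift of $|z|^2\log(1/|z|^2)$ is at most $z_1^2\log(1/z_1^2)-2z_2^2$. Hence $\int_0^\infty|z_t|^2\td t\toP0$. The scalar $x$-system has $\ps=2$, so the driver $z$ passes the test \eqref{eq:test}. Independence is therefore essential in Theorem~\ref{thm:all}.
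\end{example}

\section{Proofs}\label{s:proofs}
In Sections \ref{ss:lin}--\ref{ss:lower} we assume $\ps<\infty$.

\subsection{Functions associated with the linearization}\label{ss:lin}
The first lemma is an SDE version of the quasi-multiplicativity of irreducible matrix families \cite{feng}.

\begin{lem}\label{l:irr}
If \eqref{eq:lin} is irreducible and $p>0$, then $\E|\Phi_tx|^p\asymp e^{t\Lambda(p)}|x|^p$, uniformly in $t\geq0$ and $x$.
\end{lem}

\begin{proof}
Fix $x\neq0$. The row vectors $l$ for which almost surely $l\Phi_ux=0$ for all $u\in[0,1]$ form a proper subspace. By uniqueness of the semimartingale decomposition, it is invariant under right multiplication by $A$ and the $B_i$. Hence it is $\{0\}$. By compactness and homogeneity,
$\int_0^1\E|S\Phi_ux|^p\td u\geq c|S|^p|x|^p$
for all $x$ and all matrices $S$. Take for $S$ an independent copy of $\Phi_t$. Since $\E|\Phi_{t+u}x|^p\leq C\E|\Phi_{t+1}x|^p$ for $u\in[0,1]$, we get
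\[
\E|\Phi_{t+1}x|^p\geq c|x|^p\,\E|\Phi_t|^p\geq c|x|^pe^{t\Lambda(p)}.
\]
This gives the lower bound, which is trivial for times below one. Applying the first inequality conditionally to $x=\Phi_{t'}e_i$ and summing over $i$ gives $\E|\Phi_{t+t'+1}|^p\geq c\,\E|\Phi_t|^p\,\E|\Phi_{t'}|^p$. Thus $c\,\E|\Phi_{t-1}|^p$ is supermultiplicative for $t\geq1$, and so it is at most $e^{t\Lambda(p)}$.
\end{proof}

Choose orthonormal coordinates $x=(x^1,x^2,\dots)$ in which $A$ and the $B_i$ are block upper triangular with irreducible diagonal blocks. The moment exponent $\Lambda_j$ of the $j$-th block satisfies $\Lambda_j\leq\Lambda$. By convexity, it has at most one positive zero. We can therefore fix numbers
\begin{equation}\label{eq:exps}
\kappa:=\tfrac12\min\{1,\ps\},\qquad\tfrac12\ps<p<\ps<q<p+\nu\kappa,\qquad s:=q-\kappa,
\end{equation}
with $\Lambda_j(q)\neq0$ for all $j$. Note that $0<s<p$ and $\kappa<p$. Next, fix an integer $T$ so large that $M:=\Phi_T$ and its diagonal blocks $M^j$ have the following properties.
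\begin{enumerate}
\item[(T1)] $\E|M|^s\leq2^{-q-4}$.
\item[(T2)] For all $y$, $\E|M^jy|^q\geq4^{q+1}|y|^q$ if $\Lambda_j(q)>0$, and $\E|M^jy|^q\leq\frac14|y|^q$ if $\Lambda_j(q)<0$.
\item[(T3)] If $A$ is Hurwitz, then $\int_T^{2T}\sum_i|B_ie^{At}x|^2\td t\leq\frac1{16}\int_0^T\sum_i|B_ie^{At}x|^2\td t$ for all $x$.
\end{enumerate}
Property (T2) uses Lemma~\ref{l:irr}. For (T3), let $W(x):=\int_0^\infty\sum_i|B_ie^{At}x|^2\td t$. The kernel of $W$ is invariant under $e^{At}$, and $\sqrt W$ is a norm on the quotient. Hence $W(e^{AT}x)\leq W(x)/17$ for large $T$, which implies (T3).

\begin{lem}\label{l:U}
There is a continuous function $U:\R^n\to\R$, homogeneous of degree $q$, with $\E U(Mx)-U(x)\geq|x|^q$ for all $x$.
\end{lem}

\begin{proof}
Let $\sigma_j$ be the sign of $\Lambda_j(q)$. From (T2) and $\frac12|a|^q-C|b|^q\leq|a+b|^q\leq2|a|^q+C|b|^q$,
\[
\sigma_j\big(\E|(Mx)^j|^q-|x^j|^q\big)\geq\tfrac12|x^j|^q-C\sum_{l>j}|x^l|^q.
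\]
Take $U(x):=\sum_j\sigma_jK_j|x^j|^q$, choosing $K_1,K_2,\dots$ successively large.
\end{proof}

With $\phi(y):=\min\{y^p,y^q\}$, we define
\[
G(r):=\sum_{j\geq0}\E\phi(r|\Phi_{jT}|),\qquad V(x):=\sum_{j\geq0}\E\phi(|\Phi_{jT}x|).
\]
Since $\Lambda(p)<0<\Lambda(q)$, we have for $r>0$ and $\lambda\geq1$
\begin{equation}\label{eq:G}
\phi(r)\leq G(r)\leq Cr^p,\qquad\lambda^pG(r)\leq G(\lambda r)\leq\lambda^qG(r),\qquad r^q/G(r)\downarrow0\ \text{ as }r\downarrow0.
\end{equation}
The last statement follows by monotone convergence. Using $|\Phi|\leq n\max_i|\Phi e_i|$, we also have
\begin{equation}\label{eq:V}
\E V(Mx)=V(x)-\phi(|x|),\qquad V(x)\leq G(|x|),\qquad\max_iV(re_i)\geq cG(r).
\end{equation}
Finally,
\begin{equation}\label{eq:holder}
|V(x+\xi)-V(x)|\leq CG(\rho)(|\xi|/\rho)^\kappa\qquad\text{if }|x|,|\xi|\leq\rho.
\end{equation}
Indeed, $\phi(y)y^{-\kappa}$ is increasing, so for $0\leq y'<y\leq Y$,
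\[
\phi(y)-\phi(y')\leq\phi(y)\big(1-(y'/y)^q\big)\leq C\phi(Y)Y^{-\kappa}(y-y')^\kappa.
\]
Apply this to each term of $V$ with $Y=2\rho|\Phi_{jT}|$.

\subsection{An upper bound for forced equations}
After conditioning on the driver, we will obtain equations of the form
\begin{equation}\label{eq:P}
\td x=(Ax+a(t,x))\td t+\sum_i\big(B_ix+b_i(t,x)+u_i(t)\big)\td w^i,
\end{equation}
with
\begin{equation}\label{eq:Pb}
|a(t,x)|+\sum_i|b_i(t,x)|\leq L\min\{|x|,1\}^{1+\nu}+\eta(t).
\end{equation}
Here $a,b_i,u_i,\eta$ are deterministic and continuous, and $a,b_i$ are Lipschitz in $x$ uniformly in $t$. Constants below depend only on \eqref{eq:lin}, $L$, $\nu$, $p$, $q$ and $T$.

Let $I_k:=[kT,(k+1)T]$ and $X_k:=x_{kT}$. Write $\|\cdot\|_k$ for the $L^2(I_k)$ norm, with $\|u\|_k^2:=\sum_i\|u_i\|_k^2$, and $\E_k$ for expectation given $\mathcal F_{kT}$. Let $r_k\in[0,1]$, $k\geq0$, be any numbers with
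\[
r_k\geq\max\{\|u\|_k,\|\eta\|_k\},\qquad r_0\geq|x_0|.
\]
If they all vanish, then $x\equiv0$, so we exclude this case. Write $X_{k+1}=M_kX_k+\xi_k$ with $M_k:=\Phi_{(k+1)T}\Phi_{kT}^{-1}$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give, for each $\alpha>0$,
\begin{equation}\label{eq:block}
\E_k\sup_{I_k}|x_t|^\alpha\leq C_\alpha(|X_k|+r_k)^\alpha,\qquad\E_k|\xi_k|^\alpha\leq C_\alpha(|X_k|^{1+\nu}+r_k)^\alpha.
\end{equation}
We introduce the envelope $\zeta_k$, the relative size $\Theta_k$ and the compensator $H_k$ by
\[
\zeta_k:=\max_j2^{-|k-j|}r_j,\qquad\Theta_k:=(|X_k|/\zeta_k)^s,\qquad H_k:=G(\zeta_k)\Theta_k.
\]
Then $\zeta_k\geq r_k$ and $\zeta_k/2\leq\zeta_{k+1}\leq2\zeta_k$. By \eqref{eq:G}, $\sum_kG(\zeta_k)\leq C\sum_kG(r_k)$.

\begin{lem}
There are $\varepsilon_0\in(0,1)$ and $C_1>0$ such that, on $\{|X_k|\leq\varepsilon_0\}$,
\begin{gather}
\E_k\Theta_{k+1}\leq\tfrac14\Theta_k+C_1,\qquad\E_kH_{k+1}\leq\tfrac14H_k+C_1G(\zeta_k),\label{eq:dH}\\
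\big|\E_kV(X_{k+1})-V(X_k)+|X_k|^q\big|\leq\tfrac12|X_k|^q+C_1\big(G(\zeta_k)+H_k\big),\label{eq:dV}\\
\E_kU(X_{k+1})-U(X_k)\geq\tfrac12|X_k|^q-C_1r_k^q.\label{eq:dU}
\end{gather}
\end{lem}

\begin{proof}
By (T1) and \eqref{eq:block}, $\E_k|X_{k+1}|^s\leq2^{-q-2}|X_k|^s+C\zeta_k^s$ if $\varepsilon_0$ is small. Both $\zeta_k^{-s}$ and $G(\zeta_k)\zeta_k^{-s}$ grow by a factor of at most $2^q$ in one step. This proves \eqref{eq:dH}.

For \eqref{eq:dV}, put $\rho:=|X_k|+\zeta_k$ and $\lambda:=1+|M_k|+|\xi_k|/\rho$. Every conditional moment of $\lambda$ is bounded. By \eqref{eq:holder} at scale $\lambda\rho$ and by \eqref{eq:G},
\[
|V(X_{k+1})-V(M_kX_k)|\leq C\lambda^qG(\rho)(|\xi_k|/\rho)^\kappa.
\]
By \eqref{eq:V}, \eqref{eq:block} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:dV} is thus at most
$CG(\rho)\big((|X_k|^{1+\nu}+\zeta_k)/\rho\big)^\kappa$.
If $|X_k|\leq\zeta_k$, this is at most $CG(\zeta_k)$. Otherwise it is at most
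\[
CG(|X_k|)\big(|X_k|^{\nu\kappa}+(\zeta_k/|X_k|)^\kappa\big)\leq C|X_k|^{p+\nu\kappa}+CG(\zeta_k)(|X_k|/\zeta_k)^{q-\kappa}.
\]
By \eqref{eq:exps}, this gives \eqref{eq:dV} for small $\varepsilon_0$.

By homogeneity and continuity, $|U(y+\xi)-U(y)|\leq\theta|y|^q+C_\theta|\xi|^q$ for every $\theta>0$. Lemma~\ref{l:U} and \eqref{eq:block} then give \eqref{eq:dU}, when first $\theta$ and then $\varepsilon_0$ is chosen small.
\end{proof}

From now on, let $\tau:=\inf\{k:|X_k|>\varepsilon_0\}$.

\begin{prop}\label{p:up}
For $0<\varepsilon\leq\varepsilon_0$,
\[
\P\big[\sup_t|x_t|\geq\varepsilon\ \text{ or }\ x_t\not\to0\big]\leq C\varepsilon^{-q}\sum_kG(r_k).
\]
\end{prop}

\begin{proof}
We may assume $r_0\leq\varepsilon_0$, as the bound is trivial otherwise. By \eqref{eq:dH} and \eqref{eq:dV}, the nonnegative process $S_k:=V(X_k)+2C_1H_k$ satisfies
\[
\E_kS_{k+1}-S_k\leq-\tfrac12|X_k|^q+CG(\zeta_k)\quad\text{on }\{k<\tau\},
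\]
and $S_0\leq CG(\zeta_0)$. Hence $\E\sum_{k<\tau}|X_k|^q\leq C\sum_kG(r_k)$. By \eqref{eq:block} and $r_k^q\leq G(r_k)$, the same bound holds for the expectation of $Z:=\sum_{k<\tau}\sup_{I_k}|x_t|^q$. On $\{Z<\varepsilon^q\}$ we have $\tau=\infty$, $\sup_t|x_t|<\varepsilon$ and $x_t\to0$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:psi}}
The function $U$ allows us to bound the time spent near the origin, weighted by $|x|^q$, in terms of the probability of escape. For $N\geq1$, put
\[
D_N:=\E\sum_{k<\tau\wedge N}|X_k|^q,\qquad O_N:=\E\big[|X_\tau|^q;\tau\leq N\big].
\]

\begin{lem}\label{l:occ}
If $|x_0|\leq\varepsilon_0$, then
\[
D_N+\E V(X_{\tau\wedge N})\leq C\Big(\P[\tau<\infty]+\E\big[|X_N|^s;\tau>N\big]+\sum_{k<N}r_k^q\Big).
\]
\end{lem}

\begin{proof}
Summing \eqref{eq:dU} and using $|U(x)|\leq C|x|^q$ gives
\[
D_N\leq C\Big(O_N+\E\big[|X_N|^s;\tau>N\big]+\sum_{k<N}r_k^q\Big).
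\]
For any $R>0$, \eqref{eq:block} gives
\[
O_N\leq R\,\P[\tau<\infty]+\frac1R\,\E\sum_{k<\tau\wedge N}|X_{k+1}|^{2q}\leq R\,\P[\tau<\infty]+\frac CR\Big(D_N+\sum_{k<N}r_k^q\Big).
\]
For large $R$, these two inequalities bound $D_N$ and $O_N$ as claimed. It remains to note that $V(x)\leq C|x|^q$ for $|x|>\varepsilon_0$ and $V(x)\leq C|x|^s$ for $|x|\leq\varepsilon_0$.
\end{proof}

We now show that
\begin{equation}\label{eq:Gpsi}
\psi\asymp G\quad\text{on }(0,1].
\end{equation}
We have $\psi(r)\leq\sum_j\E\phi(r\sup_{I_j}|\Phi_t|)\leq CG(r)$. Here we used that $\sup_{I_j}|\Phi_t\Phi_{jT}^{-1}|$ is independent of $\Phi_{jT}$ and has a finite $q$-th moment.

Conversely, consider the unforced linear system with $r_0=|x_0|\leq\varepsilon_0$ and $r_k=0$ for $k\geq1$. By \eqref{eq:V}, $V(x_0)=D_N+\E V(X_{\tau\wedge N})$. Letting $N\to\infty$ in Lemma~\ref{l:occ} gives
\begin{equation}\label{eq:Vesc}
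V(x_0)\leq C\big(\P[\tau<\infty]+|x_0|^q\big).
\end{equation}
Choosing $x_0=re_i$ as in \eqref{eq:V} yields $G(r)\leq C(\psi(r/\varepsilon_0)+r^q)$. By \eqref{eq:G}, this implies $G(r)\leq C\psi(r)$ for small $r$, and then on $(0,1]$ by monotonicity. This proves \eqref{eq:Gpsi}. As $p$ and $q$ can be taken arbitrarily close to $\ps$, the first claim of Proposition~\ref{p:psi} follows.

Now let \eqref{eq:lin} be irreducible. Lemma~\ref{l:irr} and the strong Markov property give $\E|X_{\tau\wedge N}|^{\ps}\asymp\E|X_N|^{\ps}\asymp|x_0|^{\ps}$. Letting $N\to\infty$, we get $\E[|X_\tau|^{\ps};\tau<\infty]\asymp|x_0|^{\ps}$. In particular $\P[\tau<\infty]\leq C|x_0|^{\ps}$, and
\[
|x_0|^{\ps}\leq C\,\E\big[|X_\tau|^q;\tau<\infty\big]\leq C\,\E\sum_{k<\tau}|X_k|^q\leq CV(x_0).
\]
With \eqref{eq:V} and \eqref{eq:Vesc}, this shows that in the irreducible case
\begin{equation}\label{eq:irrV}
V(x)\asymp G(|x|)\asymp|x|^{\ps}\quad\text{for }|x|\leq\varepsilon_0.
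\end{equation}
The second claim follows from \eqref{eq:Gpsi}.\hfill$\square$

\subsection{A lower bound for forced equations}\label{ss:lower}
We consider \eqref{eq:P} in two situations.
\begin{enumerate}
\item[(N1)] There are $n$ indices $i$ for which $B_i=0$ and the $u_i(t)$ are the columns of $\bar u(t)I$, with $\bar u$ scalar. All other $u_i$ vanish.
\item[(N2)] System \eqref{eq:lin} is irreducible and $A$ is Hurwitz.
\end{enumerate}
We take $r_k:=\max\{\|u\|_k,\|\eta\|_k^{1/2}\}$, with $|x_0|$ included in the maximum for $k=0$. Put $\bar r:=\sup_kr_k$ and $\Sigma:=\sum_kG(\|\eta\|_k^{1/2})$.

\begin{prop}\label{p:low}
Suppose (N1) or (N2) holds. There is $\delta\in(0,\varepsilon_0]$ such that, if $\bar r\leq\delta$ and $\Sigma<\infty$, then
\[
\P\big[\sup_t|x_t|>\varepsilon_0\big]\geq\min\Big\{\tfrac14,\ c\sum_kG(\|u\|_k)-C\bar r^s-C\Sigma\Big\}.
\]
\end{prop}

\begin{proof}
We may assume $\P[\tau<\infty]<1/4$. By \eqref{eq:dH} and $\Theta_0\leq1$,
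\begin{equation}\label{eq:tight}
\E[\Theta_k;k<\tau]\leq C\quad\text{for all }k.
\end{equation}

\emph{Step 1: subtracting the compensator.} Let $Y_k:=V(X_k)-KH_k$ with $K\geq1$. On $\{k<\tau\}$, \eqref{eq:dH} and \eqref{eq:dV} give
\[
\E_kY_{k+1}-Y_k\geq\big[(\tfrac34K-C_1)\Theta_k-C_1(1+K)\big]G(\zeta_k)-\tfrac32|X_k|^q.
\]
If $Y_k>0$, then $G(|X_k|)>KG(\zeta_k)(|X_k|/\zeta_k)^s$. By \eqref{eq:G}, this forces $(|X_k|/\zeta_k)^\kappa>K$, that is, $\Theta_k>K^{s/\kappa}$. Fix $K$ so large that the square bracket is then at least one. If $Y_k\leq0$, then $Y_{k+1}^+\geq Y_k^+$ trivially. Therefore, on $\{k<\tau\}$,
\[
\E_kY_{k+1}^+-Y_k^+\geq G(\zeta_k)\mathbf 1_{\{Y_k>0\}}-\tfrac32|X_k|^q.
\]
We sum over $k<\tau\wedge N$ and use $Y_k^+\leq V(X_k)$, Lemma~\ref{l:occ} and \eqref{eq:tight}. This gives
\begin{equation}\label{eq:sum}
\sum_{k<N}G(\zeta_k)\,\P[Y_k>0,\,k<\tau]\leq C\Big(\P[\tau<\infty]+\bar r^s+\sum_{k<N}r_k^q\Big).
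\end{equation}

\emph{Step 2: the forcing makes $Y$ positive.} Call an index $j\geq1$ \emph{active} if $\|u\|_j=\zeta_j$. We claim that there is an integer $J\geq1$ such that, for small $\delta$ and all active $j$,
\begin{equation}\label{eq:kick}
\P[Y_{j+J}>0,\ j+J<\tau]\geq c.
\end{equation}
Write $\zeta:=\zeta_{j+J}$. Then $Y_{j+J}>0$ means that $X_{j+J}$ lies in
\[
\mathcal G:=\{x:V(x)>KG(\zeta)(|x|/\zeta)^s\}.
\]
By \eqref{eq:tight}, the event $\{j-1<\tau,\ |X_{j-1}|\leq R_0\zeta_j\}$ has probability at least $1/4$ for a large constant $R_0$. We work on this event, conditionally on $\mathcal F_{t_0}$, where $t_0:=(j-1)T$.

Let $\tilde x$ solve \eqref{eq:P} with $a=b_i=0$ and $\tilde x_{t_0}=X_{j-1}$, and put $\tilde X_k:=\tilde x_{kT}$. Since $\|\eta\|_k\leq\zeta_k^2$, the estimates that gave \eqref{eq:block} show that, on $[t_0,(j+J)T]$,
\[
\E_{j-1}\sup|x_t|^2\leq C_J\zeta_j^2,\qquad\E_{j-1}\sup|x_t-\tilde x_t|^2\leq C_J\zeta_j^{2+2\nu}.
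\]
For fixed $J$, we thus have $j+J<\tau$ and $|X_{j+J}-\tilde X_{j+J}|\leq\zeta$ with conditional probability tending uniformly to one as $\delta\to0$. It therefore suffices to prove the following, with $J$ and $c$ independent of $\delta$: with conditional probability at least $c$, every $x$ with $|x|\leq\varepsilon_0$ and $|x-\tilde X_{j+J}|\leq\zeta$ lies in $\mathcal G$.

\emph{Case (N1).} Take $J=1$ and $R\geq1$. By \eqref{eq:V} and \eqref{eq:holder}, there are an index $i$ and a constant $\theta\in(0,1)$ such that
\[
V(x)\geq cG(R\zeta)\geq cR^pG(\zeta)\quad\text{if }|x-R\zeta e_i|\leq\theta R\zeta.
\]
Here $c$ and $\theta$ do not depend on $R$ or $\zeta$. As $s<p$, we can fix $R\geq2/\theta$ so that this ball lies in $\mathcal G$.

Let $t_1:=(j+1)T$ and $\Gamma_t:=\Phi_{t_1}\Phi_t^{-1}$. Condition also on the components of $w$ other than the $n$ in (N1). Then $\tilde X_{j+1}$ is Gaussian with mean $\Gamma_{t_0}X_{j-1}$ and covariance $\int_{t_0}^{t_1}\Gamma_t\Gamma_t^\top\bar u(t)^2\td t$. With probability at least $1/2$, we have $|\Gamma_t|,|\Gamma_t^{-1}|\leq C$ on $[t_0,t_1]$. The mean then has norm at most $C\zeta$, and the covariance lies between $c\zeta^2I$ and $C\zeta^2I$. Hence $|\tilde X_{j+1}-R\zeta e_i|\leq\zeta$ with probability at least $c$, as required.

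\emph{Case (N2).} By \eqref{eq:irrV} and $s<\ps$, the set $\mathcal G$ contains $\{R\zeta\leq|x|\leq\varepsilon_0\}$ for a constant $R$ independent of $J$. So we need $|\tilde X_{j+J}|\geq(R+1)\zeta$ with probability at least $c$.

The mean of $\tilde x_t$ is $m_t=e^{A(t-t_0)}X_{j-1}$, and
\[
\tilde x_t-m_t=\sum_i\int_{t_0}^te^{A(t-t')}\big(B_i\tilde x_{t'}+u_i(t')\big)\td w^i_{t'}.
\]
Write $Bm:=(B_im)_i$ and $\Delta^2:=\|Bm+u\|_{j-1}^2+\|Bm+u\|_j^2$. By It\^o's isometry and Jensen's inequality, the total variance of $\tilde X_{j+1}$ is at least $c\Delta^2$. By (T3) and $\|u\|_{j-1}\leq2\zeta_j$,
\[
\zeta_j=\|u\|_j\leq\Delta+\|Bm\|_j\leq\Delta+\tfrac14\|Bm\|_{j-1}\leq\tfrac54\Delta+\tfrac12\zeta_j.
\]
Hence the variance is at least $c\zeta_j^2$, while the fourth moment is at most $C\zeta_j^4$. By the Paley--Zygmund inequality, two independent copies of $\tilde X_{j+1}$ differ by at least $c\zeta_j$ with probability at least $c$.

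Continue both copies with one common, independent Brownian motion. Each has the law of $\tilde x$, and their difference solves the unforced linear equation. By (T2) and the Paley--Zygmund inequality, $\P[|My|\geq4|y|]\geq c$ for all $y$. At time $(j+J)T$ the difference is thus at least $c4^{J-1}\zeta_j\geq c2^{J-2}\zeta$ with probability at least $c^J$. On this event, one of the copies has at least half that norm. A large fixed $J$ gives the required bound, and \eqref{eq:kick} is proved.

\emph{Step 3: summation.} Let $\mathcal S_N:=\sum_{k<N}G(\zeta_k)$. For each $k$, choose $j$ with $\zeta_k=2^{-|k-j|}r_j$. Then $G(\zeta_k)\leq2^{-p|k-j|}G(r_j)$. Moreover $r_j=\zeta_j$, because $\zeta_k\geq2^{-|k-j|}\zeta_j$. So $j$ is active, or $j=0$, or $r_j=\|\eta\|_j^{1/2}$. The indices $k<N$ for which $j\geq N-J$ contribute at most $CG(\bar r)$ to $\mathcal S_N$. Consequently,
\[
\mathcal S_N\leq C\sum_{j<N-J,\ j\text{ active}}G(\zeta_j)+CG(\bar r)+C\Sigma.
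\]
We combine this with \eqref{eq:sum}, \eqref{eq:kick} and $G(\zeta_j)\leq2^{qJ}G(\zeta_{j+J})$ to get
\[
\mathcal S_N\leq C\big(\P[\tau<\infty]+\bar r^s+\Sigma\big)+C\frac{\bar r^q}{G(\bar r)}\mathcal S_N.
\]
By \eqref{eq:G}, the last term is at most $\mathcal S_N/2$ for small $\delta$. The claim follows by letting $N\to\infty$, since $\|u\|_k\leq\zeta_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
We first compare integrals along the driver with sums over the intervals $I_k$. The lemma holds for any integer $T\geq1$.

\begin{lem}\label{l:sums}
Let $F$ be continuous and increasing, with $F(0)=0$ and $F(2r)\leq CF(r)$. If one of
\[
\int_0^\infty F(|z_t|)\td t,\qquad\sum_kF(|z_{kT}|),\qquad\sum_kF(\|z\|_k),\qquad\sum_kF\big(\sup_{I_k}|z_t|\big)
\]
tends to zero in probability as $z_0\to0$, then all of them do.
\end{lem}

\begin{proof}
As the driver is stable in probability, we may assume that its coefficients are globally Lipschitz and replace $F$ by $\min\{F,1\}$. Each of the four quantities is a sum $S=\sum_kZ_k$, where $Z_k\in[0,T]$ is $\mathcal F_{(k+1)T}$-measurable.

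In each case $\E_kZ_k\asymp F(|z_{kT}|)$. The upper bound follows from the moment bounds for $\sup_{I_k}|z_t|/|z_{kT}|$. The lower bound holds because, with conditional probability at least $1/2$, we have $|z_t|\geq|z_{kT}|/2$ on a subinterval of fixed length. It remains to show that $S\toP0$ if and only if $\bar S:=\sum_k\E_kZ_k\toP0$.

Optional stopping gives $\P[S>a]\leq b/a+\P[\bar S>b]$ for $a,b>0$, which proves one implication. For the other, $\E_ke^{-Z_k/T}\leq e^{-\E_kZ_k/(2T)}$, so $\E[e^{\bar S/(2T)};S\leq b]\leq e^{b/T}$. Hence
\[
(e^{a/(2T)}-1)\,\P[\bar S>a,\,S\leq b]\leq e^{b/T}-\P[S\leq b].
\]
Let $z_0\to0$ and then $b\to0$.
\end{proof}

By \eqref{eq:Gpsi} and Lemma~\ref{l:sums}, condition \eqref{eq:test} is equivalent to $\sum_kG(\|z\|_k)\toP0$. Since $\sup_t|z_t|\toP0$, we may restrict attention to paths of the driver that remain small. By independence, we may condition on such a path and treat it as deterministic.

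\emph{(i)$\Rightarrow$(ii).} Let $\Pi$ be the nearest-point projection onto the closed unit ball, and put
\[
a(t,x):=f(\Pi x,z_t)-A\Pi x,\qquad b_i(t,x):=g_i(\Pi x,z_t)-B_i\Pi x,\qquad u:=0.
\]
Then \eqref{eq:P} agrees with \eqref{eq:driven} in the unit ball, and \eqref{eq:Pb} holds with $\eta(t)=L|z_t|$. By Proposition~\ref{p:up}, the conditional probability that $\sup_t|x_t|\geq\varepsilon$ or $x_t\not\to0$ is at most
\[
C\varepsilon^{-q}\Big(G(|x_0|)+\sum_kG(\|z\|_k)\Big).
\]
This tends to zero in probability as $(x_0,z_0)\to0$. Bounded convergence gives (ii).

\emph{(ii)$\Rightarrow$(iii)} is immediate.

\emph{(iii)$\Rightarrow$(i).} After the same truncation, the coupling in (iii) satisfies (N1) with $\bar u=|z|$ and $\eta=0$. Take $x_0=0$. As $z_0\to0$, both the conditional probability in Proposition~\ref{p:low} and $\bar r$ tend to zero in probability. Hence $\sum_kG(\|z\|_k)\toP0$.\hfill$\square$

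\subsection{Proof of Theorem \ref{thm:given}}\label{ss:given}
We decrease $\nu$ so that $\nu\leq\ps/(4\bar p)$, and then choose $p,q,T$. Condition on a path of the driver that remains small. Since $A$ is Hurwitz, \eqref{eq:y} gives
$|y_t|\leq C\int_0^te^{-\alpha(t-t')}|z_{t'}|\td t'$
for some $\alpha>0$. In particular, $y_t\to0$ whenever $z_t\to0$. With $\mu:=|y|+|z|$, Lemma~\ref{l:sums} and Assumption~\ref{a:3} give
\begin{equation}\label{eq:mu}
\sup_t\mu_t\toP0,\qquad\sum_k\sup_{I_k}\mu_t^{\bar p}\toP0.
\end{equation}
While it is in the unit ball, the error $\hat x:=x-y$ solves \eqref{eq:P} with $u_i(t):=g_i(y_t,z_t)$ and
\begin{align*}
a(t,\hat x)&:=f(y_t+\Pi\hat x,z_t)-f(y_t,z_t)-A\Pi\hat x,\\
b_i(t,\hat x)&:=g_i(y_t+\Pi\hat x,z_t)-g_i(y_t,z_t)-B_i\Pi\hat x.
\end{align*}
These remainders are $O((|\Pi\hat x|+\mu_t)|\Pi\hat x|)$. By Young's inequality, \eqref{eq:Pb} holds with $\eta=C\mu^{(1+\nu)/\nu}$. Since $p/(2\nu)\geq\bar p$, we have $G(\|\eta\|_k^{1/2})\leq C\sup_{I_k}\mu_t^{\bar p}$. Thus $\Sigma\toP0$ by \eqref{eq:mu}. Also $\bar r\to0$ in probability as $(x_0,z_0)\to0$.

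By \eqref{eq:irrV}, and because $T$ is an integer, $\sum_kG(\|u\|_k)$ is comparable to the series in \eqref{eq:test2}. If \eqref{eq:test2} holds, then Proposition~\ref{p:up} shows that the origin is ASp. Conversely, if the origin is stable in probability and $x_0=0$, then $\P[\sup_t|\hat x_t|>\varepsilon_0]\to0$ as $z_0\to0$. Proposition~\ref{p:low} in case (N2) then gives \eqref{eq:test2}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:shared}}
Let $p$ be as in the theorem and choose an integer $T$ with $\E|\Phi_T|^p\leq1/8$. Truncate both subsystems as above, but do not condition on the driver. The moment bounds for the driver give \eqref{eq:block} with $|z_{kT}|$ in place of $r_k$, provided $|z_{kT}|\leq1$. Hence, for some $\varepsilon_1>0$,
\[
\E_k|X_{k+1}|^p\leq\tfrac12|X_k|^p+C|z_{kT}|^p\quad\text{if }|X_k|\leq\varepsilon_1.
\]
For $b\in(0,1)$, let $\tau'$ be the first $k$ with $|X_k|>\varepsilon_1$ or $\sum_{j\leq k}|z_{jT}|^p>b$. Summation gives $\E\sum_{k<\tau'}\sup_{I_k}|x_t|^p\leq C(|x_0|^p+b)$. For $|x_0|<\varepsilon\leq\varepsilon_1$, the probability that $\sup_t|x_t|\geq\varepsilon$ or $x_t\not\to0$ is therefore at most
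\[
C\varepsilon^{-p}(|x_0|^p+b)+\P\Big[\sum_j|z_{jT}|^p>b\Big].
\]
Let $(x_0,z_0)\to0$, using Lemma~\ref{l:sums}, and then let $b\to0$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:crit}}
For $\alpha>0$ and small $z_0\neq0$,
\begin{equation}\label{eq:poly}
\sum_k|z_k|^\alpha\asymp\int_0^\infty|z_t|^\alpha\td t\asymp\int_0^{|z_0|}r^{\alpha-2\ell-1}\td r.
\end{equation}
This tends to zero with $z_0$ if $\alpha>2\ell$ and is infinite otherwise. If $\ps=\infty$, Theorem~\ref{thm:shared} gives the claim. Otherwise, Assumptions \ref{a:2} and \ref{a:3} hold.

Let $\varphi_N$ be the Taylor polynomial of $\varphi$ of degree $N$. For small $z_0$, the difference $y-\varphi_N(z)$ solves a small perturbation of the linear equation with matrix $A$, forced by a term $O(|z|^{N+1})$. Since $|\dot z|/|z|$ is also small, there is $\alpha_0>0$ with
\[
g(y_t,z_t)=g(\varphi_N(z_t),z_t)+O\big(e^{-\alpha_0t}|z_0|+|z_t|^{N+1}\big).
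\]
If $\omega<\infty$, take $N\geq\omega$. The series in \eqref{eq:test2} is then comparable to $\sum_k|z_k|^{\omega\ps}$, up to a term $O(|z_0|^{\ps})$. If $\omega=\infty$, take $N$ with $(N+1)\ps>2\ell$. In both cases, \eqref{eq:poly} and Theorem~\ref{thm:given} give the stability criterion.

Finally, let $\omega\ps\leq2\ell$ and let $z_0\neq0$ be small. In the notation of Section~\ref{ss:given}, $\sum_kG(\|u\|_k)=\infty$, $\Sigma<\infty$ and $r_k\to0$. Let $\mathcal A_j$ be the event that $|\hat x_t|\leq\delta$ for all $t\geq jT$. Proposition~\ref{p:low}, started at time $kT$, gives $\P[\mathcal A_j\mid\mathcal F_{kT}]\leq3/4$ for all large $k$. By L\'evy's zero-one law, $\P[\mathcal A_j]=0$ for every $j$. Since $y_t\to0$, it follows that $\P[x_t\to0]=0$.\hfill$\square$

\section{Conclusion}\label{s:concl}
We gave necessary and sufficient conditions for asymptotic stability in probability of stochastic cascades, for independent drivers and driven systems whose linearization is stable with finite index. Stability under all couplings is decided by integrating the escape probability of the linearization along the driver. Under Assumption~\ref{a:3}, stability of a given cascade is decided by the noise along its noise-free trajectory. For an infinite index or shared noise we obtained only a sufficient condition. Exact tests in these cases, and for driven systems without a stable linearization, remain open.

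\end{document}
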